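\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}[Thrm]{Lemma}
\newtheorem{Prop}[Thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\renewcommand{\phi}{\varphi}

\title{An elementary proof of asymptotic normality for intrinsic
wavelet estimators of SPD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Krebs,
Rademacher and von Sachs for the average-interpolation wavelet estimator of a
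curve of symmetric positive definite (SPD) matrices, including its explicit
asymptotic variance. The original proof takes the convergence of the refinement
scheme from the theory of two-scale difference equations and infinite matrix
products. We replace that theory by one trigonometric inequality, which yields
the contraction factor $3/4$ for all orders at once. The same inequality shows
that the variance constant tends to $2\log 2$ as the order grows, so that it does
not stay below $1$, as had been conjectured.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

In this paper we revisit the limit distribution of a linear wavelet estimator for
curves of SPD matrices. The estimator averages the data over dyadic blocks and
then returns to the sampling scale by the \emph{average-interpolation} (AI)
refinement of \citet{Donoho}, of some odd order $N$. An intrinsic version of this
construction is due to \citet{Chau}. For the log-Euclidean metric, the main result
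of \citet[Theorem~4.4]{KRS} says that the estimator is asymptotically normal at a
dyadic point $x$, with covariance $\kappa_N\,\CC(x)$. Here $\CC(x)$ is the local
covariance of the data and $\kappa_N$ depends only on the scheme. Their asymptotic
confidence sets rest on this theorem, which has a scalar forerunner in
\citet{Antoniadis}. A journal version appeared as \citet{RKS}; our numbering and
comparisons refer to the 2022 text.

\medskip

After taking logarithms, the estimator is a weighted sum of independent matrices,
so a Gaussian limit is no surprise. The difficulty lies in the weights. They come
from an ever growing number of refinement steps, each with coefficients of both
signs, and one has to show that they converge, whatever the order $N$.
\citet{KRS} write the steps as products of transition matrices and obtain their
convergence from \citet[Theorem~2.1]{Donoho} and \citet[Theorem~2.2]{DL}.

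Other routes are available, because AI refinement is the divided-difference
scheme of the interpolation process of \citet{DD}. One can estimate the decay of
an infinite product in the Fourier domain, as in \citet{Daub88}. The shortest
treatment of all orders that we know combines the criterion of \citet{Rioul} with
the comparison theorem of \citet[Theorem~3]{FM}. It uses the binomial formula for
the symbol, higher divided differences, a reduction from these to lower
differences, and an inequality between consecutive orders. These methods are
designed to measure the smoothness of the limit function, which is more than the
central limit theorem needs.

\medskip

Our argument starts from the definition of the scheme. One refinement step splits
a wave of frequency $\theta$ into two waves, of frequencies $\theta/2$ and
$\theta/2+\pi$. Give a wave of unit amplitude the weight
\begin{equation}\label{E:H}
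  H(\theta)=|\sin(\theta/2)|+|\sin(\theta/2)|^3 .
\end{equation}
A short calculation shows that, for every $N\ge3$, the two new waves together
carry at most $3/4$ of the old weight. Convergence follows by summing a geometric
series. No spectral radius, regularity theorem or comparison of orders is
involved. The only results that we quote are Lyapunov's theorem and the
Cram\'er--Wold device.

\medskip

Several ingredients are borrowed. Following a frequency through its two preimages
is the transfer operator method; see \citet{CR} and \citet{Eirola}. Recognising a
filter as a truncated power series in $\sin^2(\theta/2)$ is the device of
\citet[Section~6.1]{Daub92}. Bounding differences by Fourier inversion appears in
\citet{Rioul}, and the telescoping argument is standard in subdivision
\citep{DynLevin}. Our probabilistic step streamlines the application of
Lyapunov's condition in the proof of Proposition~4.5 of \citet{KRS}. What we
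believe to be new is the weight \eqref{E:H} with its order-free inequality, and
the resulting limit of $\kappa_N$.

\medskip

Section~\ref{Sec:Prelim} fixes notation. Section~\ref{Sec:AI} describes the
refinement scheme and states its convergence. Section~\ref{Sec:Reg} introduces the
estimator and states the limit theorems, and Section~\ref{Sec:Concl} concludes.
Complete proofs follow in the Supplement, Sections~\ref{Sec:ProofsAI}
and~\ref{Sec:ProofsReg}.

\section{Preliminaries}\label{Sec:Prelim}

Let $Sym(d)$ be the space of real symmetric $d\times d$ matrices with the inner
product $\langle A,B\rangle=\mathrm{trace}(AB)$ and norm $\|\cdot\|_F$. The matrix
logarithm maps the set $Sym^+(d)$ of SPD matrices bijectively onto $Sym(d)$. The
log-Euclidean distance of \citet{Arsigny} is $\|\log M_1-\log M_2\|_F$, and the
associated average of matrices $M_j$, with weights $w_j$ summing to one, is
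$\exp(\sum_j w_j\log M_j)$. Every step of the estimator is such an average, so we
work with logarithms throughout.

We use Lyapunov's theorem in the following form. For each $n$, let
$(\xi_{n,u})_u$ be finitely many independent, centred real random variables. Then,
for any $p>2$ and $\sigma^2\in[0,\infty)$,
\begin{equation}\label{E:Lyap}
  \sum_u\E[\xi_{n,u}^2]\to\sigma^2
  \ \text{ and }\ \sum_u\E[|\xi_{n,u}|^p]\to0
  \quad\text{imply}\quad \sum_u\xi_{n,u}\Rightarrow\NN(0,\sigma^2).
\end{equation}
See \citet[Theorem~27.3]{Billingsley}; the case $\sigma=0$ is Chebyshev's
inequality. By the Cram\'er--Wold device, $Z_n\Rightarrow\NN(0,\Sigma)$ in $Sym(d)$
as soon as $\langle A,Z_n\rangle\Rightarrow\NN(0,\langle A,\Sigma A\rangle)$ for
every $A\in Sym(d)$.

Sequences are indexed by $\Z$. We write $\delta$ for the sequence that is $1$ at
the origin and $0$ elsewhere, and $e_\theta=(e^{ik\theta})_{k\in\Z}$ for the wave
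of frequency $\theta$.

\section{The AI refinement scheme}\label{Sec:AI}

In logarithmic coordinates the scheme acts on each matrix entry separately. It is
therefore enough to study scalar sequences. We first describe one step and its
iterates, and then turn to their convergence.

\subsection{Midpoint prediction}

Let $N=2L+1$ with $L\ge0$. Given a sequence $y$ and $k\in\Z$, let $\rho$ be the
polynomial of degree at most $2L$ with mean $y_{k+j}$ on $[j-\frac12,j+\frac12]$
for $|j|\le L$. It exists and is unique, by Lagrange interpolation of its
primitive. The refinement operator $S$ is defined by
\[
  (Sy)_{2k}=2\int_{-1/2}^0\rho(t)\dd t,\qquad
  (Sy)_{2k+1}=2\int_0^{1/2}\rho(t)\dd t .
\]
These two values are linear in the data, have mean $y_k$, and are exchanged when
the data are reflected about $k$. Hence there are real $c_1,\dots,c_L$ such that
\begin{equation}\label{E:S}
  (Sy)_{2k}=y_k+\sum_{j=1}^Lc_j(y_{k+j}-y_{k-j}),\qquad
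  (Sy)_{2k+1}=y_k-\sum_{j=1}^Lc_j(y_{k+j}-y_{k-j}).
\end{equation}
This is the prediction rule (3.7) of \citet{KRS}, written for logarithms. We shall
not need the values of the $c_j$.

Define the step functions $\phi_{L,m}(t)=(S^m\delta)_{\lfloor2^mt\rfloor}$. Since a
shift of $y$ by one place shifts $Sy$ by two,
\begin{equation}\label{E:Iter}
  (S^my)_k=\sum_v(S^m\delta)_{k-2^mv}\,y_v=\sum_v\phi_{L,m}(2^{-m}k-v)\,y_v .
\end{equation}
The weights in \eqref{E:Iter} sum to one, because $S$ fixes constant sequences. By
\eqref{E:S} and induction, $(S^m\delta)_k=0$ unless
$-2L(2^m-1)\le k\le(2L+1)(2^m-1)$. Thus
\begin{equation}\label{E:Supp}
  \phi_{L,m}(t)=0\qquad\text{for } t\notin[-2L,2L+1).
\end{equation}
Finally, the vector $((Sy)_r)_{|r|\le2L}$ depends only on $(y_v)_{|v|\le2L}$. The
matrix of this map is the transition matrix $E_N$ of \citet{KRS}. We need it only
to confirm that our variance constant is theirs.

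\subsection{Convergence of the refinement}

By \eqref{E:S}, the scheme acts on a wave as
\begin{equation}\label{E:Wave}
  (Se_\theta)_{2k}=(1-ig(\theta))e^{ik\theta},\qquad
  (Se_\theta)_{2k+1}=(1+ig(\theta))e^{ik\theta},
\end{equation}
where $g(\theta)=-2\sum_{j=1}^Lc_j\sin(j\theta)$. This function obeys two bounds
that do not depend on the order.

\begin{Lem}\label{L:g}
If $L\ge1$ and $0\le\theta\le\pi$, then
$\frac14\sin\theta\le g(\theta)\le\tan(\theta/4)$.
\end{Lem}

They lead to the key inequality for the weight $H$ from \eqref{E:H}.

\begin{Lem}[Contraction]\label{L:Contr}
If $L\ge1$ and $0\le\theta\le\pi$, then
$Se_\theta=\alpha\,e_{\theta/2}+\beta\,e_{\theta/2+\pi}$ for complex numbers
$\alpha,\beta$ satisfying
\[
  |\alpha|\,H(\theta/2)+|\beta|\,H(\theta/2+\pi)\le\tfrac34H(\theta).
\]
\end{Lem}

Iterating this inequality gives all that we need to know about the scheme.

\begin{Prop}[Convergence of AI refinement]\label{P:Conv}
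For every $L\ge0$ there is a function $\phi_L$ such that
\[
  \sup_{t\in\R}|\phi_{L,m}(t)-\phi_L(t)|\le8\,(3/4)^m,\qquad m\ge0 .
\]
Moreover, $E_{N,\infty}=\lim_mE_N^m$ exists, and each of its rows equals
$(\phi_L(-v))_{|v|\le2L}$.
\end{Prop}

As the limit of the refinements of $\delta$, the function $\phi_L$ is the
fundamental solution used by \citet{KRS}. In particular their two expressions for
the variance constant are well defined and agree:
\begin{equation}\label{E:kappa}
  \kappa_N:=\sum_{v=-2L}^{2L}\phi_L(v)^2=\sum_{v=-2L}^{2L}(E_{N,\infty})_{r,v}^2
  \qquad\text{for every row } r .
\end{equation}

\section{Wavelet regression for curves in $Sym^+(d)$}\label{Sec:Reg}

For each $n=2^J$ we observe independent random matrices $M_{J,u,n}\in Sym^+(d)$,
$0\le u<n$, thought of as noisy values of a curve at the points $u/n$.

\medskip\noindent
\textbf{Moments and covariances.} We assume that, for some $p>2$,
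\begin{equation}\label{E:Mom}
  K_p:=\sup_{n,u}\E[\|\log M_{J,u,n}\|_F^p]<\infty,
\end{equation}
and that there is a function $\CC$ on $[0,1]$, with values in the linear operators
on $Sym(d)$, such that
\begin{equation}\label{E:Cov}
  \mathrm{Cov}(\log M_{J,u,n})=\CC(u/n).
\end{equation}
Both conditions belong to the model of \citet{KRS}. Its remaining assumptions will
not be used.

\medskip\noindent
\textbf{The estimator.} Choose a base scale $J_0=J_{0,n}<J$ and put $\ell=J-J_0$.
Repeated pairwise averaging of the data gives the midpoints at scale $J_0$,
\begin{equation}\label{E:Block}
  y_v=\log M_{J_0,v,n}=2^{-\ell}\sum_{u:\,\lfloor2^{-\ell}u\rfloor=v}\log M_{J,u,n}.
\end{equation}
The linear wavelet estimator keeps these midpoints and discards all finer wavelet
coefficients. The backward transform then consists of $\ell$ prediction steps:
\begin{equation}\label{E:Est}
  \log\wh M_{J,k,n}=(S^\ell y)_k=\sum_v\phi_{L,\ell}(2^{-\ell}k-v)\,y_v .
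\end{equation}
All cells that enter this computation lie within $O(2^{-J_0})$ of $k/n$. If
$J_0\to\infty$ and $k/n\to x\in(0,1)$, the treatment of the endpoints of $[0,1]$
is therefore irrelevant for large $n$.

\subsection{Asymptotics of the estimator}

Fix $N=2L+1$, assume \eqref{E:Mom} and \eqref{E:Cov}, and let $J_0\to\infty$ and
$J-J_0\to\infty$. For a sequence of indices $k_n$, set
\[
  Z_n=2^{-J_0/2}n^{1/2}\big(\log\wh M_{J,k_n,n}-\E[\log\wh M_{J,k_n,n}]\big),
  \qquad
  \tau_n=\Big(\sum_v\phi_{L,\ell}(2^{-\ell}k_n-v)^2\Big)^{1/2}.
\]
We have $\tau_n>0$ because the weights sum to one. After division by $\tau_n$,
normality holds without any information on the size or convergence of the weights.

\begin{Prop}[Normality after standardisation]\label{P:CLT}
If $k_n/n\to x\in(0,1)$ and $\CC$ is continuous at $x$, then
$\tau_n^{-1}Z_n\Rightarrow\NN(0,\CC(x))$.
\end{Prop}

At a dyadic point, Proposition~\ref{P:Conv} supplies the limit of $\tau_n$, and we
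arrive at the main result.

\begin{Thrm}[Asymptotic normality; Theorem 4.4 of \citealp{KRS}]\label{T:Main}
Let $N\ge1$ be odd, assume \eqref{E:Mom} for some $p>2$ and \eqref{E:Cov}, and let
$J_0\to\infty$ and $J-J_0\to\infty$. Let $x\in(0,1)$ be a dyadic rational at which
$\CC$ is continuous, and let $k_n=xn$ for large $n=2^J$. Then
\[
  2^{-J_0/2}n^{1/2}\big(\log\wh M_{J,k_n,n}-\E[\log\wh M_{J,k_n,n}]\big)
  \Rightarrow\NN\big(0,\kappa_N\,\CC(x)\big),\qquad n\to\infty,
\]
with $\kappa_N$ given by \eqref{E:kappa}.
\end{Thrm}

\begin{Rem}
Our indexing is the one in the original proof. First, $J_0$ is the scale from
which refinement starts, as the normalisation requires. (The thresholding rule
printed in \citet{KRS} also removes the coefficients of scale $J_0$, which amounts
to renaming $J_0-1$ as the base scale.) Second, $k_n$ is the index at the sampling
scale. The condition written there as $k_n2^{-J_0}\to x$ concerns the index at
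scale $J_0$, here $2^{-\ell}k_n$, and holds automatically.
\end{Rem}

\citet{KRS} computed $\kappa_3\approx0.69$, $\kappa_5\approx0.79$ and
$\kappa_7\approx0.85$, and conjectured that $\kappa_N<1$ for all higher orders.
Because our bounds are uniform in $N$, they decide this question as well. The next
statement plays no part in the proof of Theorem~\ref{T:Main}.

\begin{Prop}[The variance constant for large orders]\label{P:kappa}
As $N\to\infty$, we have $\kappa_N\to2\log2\approx1.386$. In particular
$\kappa_N>1$ for all sufficiently large $N$.
\end{Prop}

\section{Conclusions}\label{Sec:Concl}

The central limit theorem for the AI wavelet estimator separates into two
independent facts. The standardised estimator is asymptotically normal because
each weight is spread over a long block of observations. Its variance converges
because refinement contracts the weight $H$. Both facts have short direct proofs
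that cover all orders. We have not tried to find the best rate of convergence or
the exact smoothness of $\phi_L$, for which the methods cited in the introduction
remain the right tools. The bootstrap theorem of \citet{KRS} is a separate result
and is not treated here.

\begin{thebibliography}{99}

\bibitem[Antoniadis et~al.(1994)]{Antoniadis}
Antoniadis, A., Gr\'egoire, G. and McKeague, I.~W. (1994).
Wavelet methods for curve estimation.
\emph{J. Amer. Statist. Assoc.} \textbf{89}, 1340--1353.

\bibitem[Arsigny et~al.(2007)]{Arsigny}
Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2007).
Geometric means in a novel vector space structure on symmetric positive-definite
matrices. \emph{SIAM J. Matrix Anal. Appl.} \textbf{29}, 328--347.

\bibitem[Billingsley(1995)]{Billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Chau and von Sachs(2021)]{Chau}
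Chau, J. and von Sachs, R. (2021).
Intrinsic wavelet regression for curves of Hermitian positive definite matrices.
\emph{J. Amer. Statist. Assoc.} \textbf{116}, 819--832.

\bibitem[Conze and Raugi(1990)]{CR}
Conze, J.-P. and Raugi, A. (1990).
Fonctions harmoniques pour un op\'erateur de transition et applications.
\emph{Bull. Soc. Math. France} \textbf{118}, 273--310.

\bibitem[Daubechies(1988)]{Daub88}
Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets.
\emph{Comm. Pure Appl. Math.} \textbf{41}, 909--996.

\bibitem[Daubechies(1992)]{Daub92}
Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.

\bibitem[Daubechies and Lagarias(1992)]{DL}
Daubechies, I. and Lagarias, J.~C. (1992).
Two-scale difference equations II. Local regularity, infinite products of matrices
and fractals. \emph{SIAM J. Math. Anal.} \textbf{23}, 1031--1079.

\bibitem[Deslauriers and Dubuc(1989)]{DD}
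Deslauriers, G. and Dubuc, S. (1989). Symmetric iterative interpolation processes.
\emph{Constr. Approx.} \textbf{5}, 49--68.

\bibitem[Donoho(1993)]{Donoho}
Donoho, D.~L. (1993). Smooth wavelet decompositions with blocky coefficient
kernels. In \emph{Recent Advances in Wavelet Analysis} (L.~L. Schumaker and
G.~Webb, eds.), 259--308. Academic Press.

\bibitem[Dyn and Levin(2002)]{DynLevin}
Dyn, N. and Levin, D. (2002). Subdivision schemes in geometric modelling.
\emph{Acta Numerica} \textbf{11}, 73--144.

\bibitem[Eirola(1992)]{Eirola}
Eirola, T. (1992). Sobolev characterization of solutions of dilation equations.
\emph{SIAM J. Math. Anal.} \textbf{23}, 1015--1030.

\bibitem[Floater and Muntingh(2012)]{FM}
Floater, M.~S. and Muntingh, G. (2012). Exact regularity of pseudo-splines.
arXiv:1209.2692.

\bibitem[Krebs et~al.(2022)]{KRS}
Krebs, J., Rademacher, D. and von Sachs, R. (2022).
Statistical inference for intrinsic wavelet estimators of SPD matrices in a
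log-Euclidean manifold. arXiv:2202.07010.

\bibitem[Rademacher et~al.(2024)]{RKS}
Rademacher, D., Krebs, J. and von Sachs, R. (2024).
Statistical inference for wavelet curve estimators of symmetric positive definite
matrices. \emph{J. Statist. Plann. Inference} \textbf{231}, 106140.

\bibitem[Rioul(1992)]{Rioul}
Rioul, O. (1992). Simple regularity criteria for subdivision schemes.
\emph{SIAM J. Math. Anal.} \textbf{23}, 1544--1576.

\end{thebibliography}

\newpage
\noindent{\Large\textbf{Supplement}}

\section{Technical details on Section~\ref{Sec:AI}}\label{Sec:ProofsAI}

\begin{proof}[Proof of Lemma~\ref{L:g}]
For a continuous function $f$ with cell means $y_j=\int_{j-1/2}^{j+1/2}f$, consider
the prediction error $(Sy)_0-2\int_{-1/2}^0f$. It is a bounded linear functional
on $C[-L-\frac12,L+\frac12]$, and by the definition of $S$ it vanishes on
polynomials of degree at most $2L$. By Taylor's formula it is therefore
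$O(\theta^{2L+1})$ for $f(t)=e^{i\theta t}$ as $\theta\downarrow0$. For this $f$,
\[
  y=q\,e_\theta,\qquad 2\int_{-1/2}^0f=q\,\big(1-i\tan(\theta/4)\big),
  \qquad\text{where } q=\frac{\sin(\theta/2)}{\theta/2}\to1 .
\]
Comparing with \eqref{E:Wave}, we get $g(\theta)=\tan(\theta/4)+O(\theta^{2L+1})$.

Let $0<\theta<\pi$ and $z=\sin^2(\theta/2)$. The ratio $\sin(j\theta)/\sin\theta$
is a polynomial of degree $j-1$ in $\cos\theta=1-2z$. So $g(\theta)/\sin\theta=P(z)$
for a polynomial $P$ of degree less than $L$. On the other hand,
\begin{equation}\label{E:Series}
  \frac{\tan(\theta/4)}{\sin\theta}
  =\frac{1-\cos(\theta/2)}{2z\cos(\theta/2)}
  =\frac{(1-z)^{-1/2}-1}{2z}
  =\frac14+\frac3{16}z+\frac5{32}z^2+\cdots,
\end{equation}
and all coefficients are positive by the binomial series. Since $P(z)$ differs
from \eqref{E:Series} by $O(z^L)$, it is the sum of the first $L$ terms. Hence it
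lies between $\frac14$ and the full sum. The cases $\theta=0,\pi$ follow by
continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Contr}]
Write $a=\cos(\theta/4)$, $b=\sin(\theta/4)$ and $g=g(\theta)$, and put
\[
  \alpha=e^{-i\theta/4}(a+gb),\qquad \beta=ie^{-i\theta/4}(b-ga).
\]
From $(a+gb)\pm i(b-ga)=e^{\pm i\theta/4}(1\mp ig)$ we obtain $\alpha+\beta=1-ig$
and $e^{i\theta/2}(\alpha-\beta)=1+ig$. By \eqref{E:Wave}, this says that
$Se_\theta$ and $\alpha e_{\theta/2}+\beta e_{\theta/2+\pi}$ agree at even and at
odd indices. Lemma~\ref{L:g} gives $0\le g\le b/a$, so
\begin{equation}\label{E:Moduli}
  |\alpha|=a+gb,\qquad|\beta|=b-ga .
\end{equation}
Let $s=\sin(\theta/2)=2ab$. As $a^2-b^2=\cos(\theta/2)\ge0$, the lower bound in
Lemma~\ref{L:g} gives $2g(a^2-b^2)\ge s(1-s^2)$. Using $a^2+b^2=1$, and $s^3\le s$
in the last step, we find
\begin{align*}
  |\alpha|H(\theta/2)+|\beta|H(\theta/2+\pi)
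  &=(a+gb)(b+b^3)+(b-ga)(a+a^3)\\
  &=3ab-2g(a^2-b^2)\\
  &\le\tfrac12s+s^3\ \le\ \tfrac34(s+s^3)=\tfrac34H(\theta).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Conv}]
If $L=0$, then every $\phi_{0,m}$ is the indicator of $[0,1)$ and $E_1=(1)$. Let
$L\ge1$, and define a seminorm on bounded complex sequences by
\[
  \nu(y)=\sup_k\,\max\Big\{\big|(Sy)_k-y_{\lfloor k/2\rfloor}\big|,\
  \tfrac12|y_{k+1}-y_k|\Big\}.
\]
We show by induction on $m$ that
\begin{equation}\label{E:Key}
  \nu(S^me_\theta)\le(3/4)^mH(\theta)\qquad\text{for all }\theta\in\R .
\end{equation}
Both sides are $2\pi$-periodic and, because $S$ is real, even in $\theta$. At each
stage we may thus assume $0\le\theta\le\pi$. Then
$0\le g(\theta)\le\tan(\theta/4)\le\sin(\theta/2)$, so by \eqref{E:Wave}
\[
  \nu(e_\theta)=\max\{g(\theta),\sin(\theta/2)\}\le H(\theta).
\]
If \eqref{E:Key} holds for $m$, then Lemma~\ref{L:Contr} gives
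\[
  \nu(S^{m+1}e_\theta)
  \le|\alpha|\,\nu(S^me_{\theta/2})+|\beta|\,\nu(S^me_{\theta/2+\pi})
  \le(3/4)^{m+1}H(\theta).
\]
This proves \eqref{E:Key}.

Now $\delta=\frac1{2\pi}\int_{-\pi}^\pi e_\theta\dd\theta$ coordinatewise, and each
difference occurring in $\nu(S^my)$ is a finite linear combination of coordinates
of $y$. Since $H\le2$, it follows that $\nu(S^m\delta)\le2(3/4)^m$. The first term
in $\nu$ yields
\[
  \sup_t|\phi_{L,m+1}(t)-\phi_{L,m}(t)|\le2(3/4)^m,
\]
and summing the geometric series proves the first claim. By \eqref{E:Iter} we have
$(E_N^m)_{r,v}=(S^m\delta)_{r-2^mv}$. By the second term in $\nu$, this differs
from $(S^m\delta)_{-2^mv}=\phi_{L,m}(-v)$ by at most $4|r|(3/4)^m$. Hence it tends
to $\phi_L(-v)$.
\end{proof}

\section{Technical details on Section~\ref{Sec:Reg}}\label{Sec:ProofsReg}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Proposition~\ref{P:CLT}]
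Fix $A\in Sym(d)$ and put
$X_{n,u}=\langle A,\log M_{J,u,n}-\E[\log M_{J,u,n}]\rangle$. Note that
$2^{-J_0/2}n^{1/2}=2^{\ell/2}$. For large $n$, \eqref{E:Block} and \eqref{E:Est}
give
\[
  \tau_n^{-1}\langle A,Z_n\rangle=\sum_u\lambda_{n,u}X_{n,u},\qquad
  \lambda_{n,u}=2^{-\ell/2}\tau_n^{-1}\,
  \phi_{L,\ell}\big(2^{-\ell}k_n-\lfloor2^{-\ell}u\rfloor\big).
\]
Each block contains $2^\ell$ indices, so the definition of $\tau_n$ gives
$\sum_u\lambda_{n,u}^2=1$ and $|\lambda_{n,u}|\le2^{-\ell/2}$. By \eqref{E:Supp},
$\lambda_{n,u}=0$ unless $|u-k_n|/n\le(2L+2)2^{-J_0}$. The points $u/n$ that carry
weight therefore tend to $x$ uniformly. By \eqref{E:Cov} and the continuity of
$\CC$ at $x$,
\[
  \sum_u\E[(\lambda_{n,u}X_{n,u})^2]
  =\sum_u\lambda_{n,u}^2\langle A,\CC(u/n)A\rangle\to\langle A,\CC(x)A\rangle .
\]
By \eqref{E:Mom},
\[
  \sum_u\E[|\lambda_{n,u}X_{n,u}|^p]
  \le2^pK_p\|A\|_F^p\ 2^{-\ell(p-2)/2}\to0 .
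\]
The claim follows from \eqref{E:Lyap} and the Cram\'er--Wold device.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
Since $x$ is dyadic and $J_0\to\infty$, the number $2^{-\ell}k_n=2^{J_0}x$ is an
integer for large $n$. By \eqref{E:Supp} and Proposition~\ref{P:Conv},
\[
  \tau_n^2=\sum_{v=-2L}^{2L}\phi_{L,\ell}(v)^2\to\kappa_N .
\]
Proposition~\ref{P:CLT} now gives $Z_n\Rightarrow\NN(0,\kappa_N\,\CC(x))$.
\end{proof}

\subsection{The variance constant}

\begin{proof}[Proof of Proposition~\ref{P:kappa}]
For $L\ge1$ put
\[
  W_{L,m}(\theta)=(S^me_\theta)_0=\sum_v\phi_{L,m}(-v)e^{iv\theta},\qquad
  W_L(\theta)=\sum_v\phi_L(-v)e^{iv\theta}.
\]
As $|W_L|$ is even, Parseval's identity gives
$\kappa_N=\frac1\pi\int_0^\pi|W_L(\theta)|^2\dd\theta$. We have $W_{L,0}=1$, and
$|W_{L,m+1}-W_{L,m}|\le2(3/4)^m$ by \eqref{E:Key}. Hence, for all $L\ge1$ and
$m\ge0$,
\begin{equation}\label{E:Unif}
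  |W_L-W_{L,m}|\le8(3/4)^m,\qquad |W_{L,m}|\le9,\qquad|W_L|\le9 .
\end{equation}

Fix $\theta\in(0,\pi)$ and let $L\to\infty$. Since $g(\theta)/\sin\theta$ is the
$L$th partial sum of \eqref{E:Series}, we have $g(\theta)\to\tan(\theta/4)$. So
\eqref{E:Moduli} gives $|\alpha|\to1/\cos(\theta/4)$ and $\beta\to0$. By
Lemma~\ref{L:Contr},
\[
  W_{L,m+1}(\theta)=\alpha\,W_{L,m}(\theta/2)+\beta\,W_{L,m}(\theta/2+\pi),
\]
and the last term tends to zero by \eqref{E:Unif}. Induction on $m$ shows that,
for all $\theta\in(0,\pi)$,
\[
  \lim_{L\to\infty}|W_{L,m}(\theta)|
  =\prod_{j=2}^{m+1}\frac1{\cos(2^{-j}\theta)}
  =\frac{2^m\sin(2^{-m-1}\theta)}{\sin(\theta/2)} .
\]
Because \eqref{E:Unif} is uniform in $L$, we may let $m\to\infty$ and conclude that
$|W_L(\theta)|\to(\theta/2)/\sin(\theta/2)$. Bounded convergence, two integrations
by parts and Euler's log-sine integral finally give
\[
  \lim_{N\to\infty}\kappa_N
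  =\frac2\pi\int_0^{\pi/2}\frac{t^2}{\sin^2t}\dd t
  =\frac4\pi\int_0^{\pi/2}t\cot t\dd t
  =-\frac4\pi\int_0^{\pi/2}\log\sin t\dd t=2\log2 .\qedhere
\]
\end{proof}

\end{document}
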